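# Differentiable Coordinates for Everywhere Differentiable Constraints in Dimensions Other Than Four

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $G:\mathbb R^N\to\mathbb R^m$ be differentiable at every point, and let its derivative, which need not be continuous, have a locally bounded right inverse. We prove that if $N-m\ne4$, then $G$ becomes linear after a local change of coordinates which is everywhere differentiable together with its inverse. The theorem is obtained on a class of constraint sets which contains the images of everywhere differentiable retractions of open subsets of Euclidean spaces. These images are topological manifolds, and every connected topological manifold is homeomorphic to one of them. They have differentiable charts in every dimension other than four. We construct a four-dimensional one which does not.

**Key words** constraints · tangent cone · implicit function theorem · differentiable retraction

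## 1. Introduction

This paper concerns the local structure of the set $S$ in the problem

$$\text{(P)}\qquad \inf_{v\in S}\Phi(v).$$

Le and Motreanu [15] treat (P) by linearizing $S$ separately at each point. They attach a linear operator to each tangent cone $T_vS$ and require no continuity in $v$. For equality constraints, however, they return to $C^1$ mappings, so that $S$ is a manifold. We ask whether pointwise linearization alone already provides coordinates on $S$, as regular as the data.

In finite dimensions the answer is positive outside dimension four. If $G:\mathbb R^N\to\mathbb R^m$ is everywhere differentiable, $G'$ has a locally bounded right inverse, and $N-m\neq4$, then $G$ is linear in suitable everywhere differentiable local coordinates. The same holds for mappings defined on *linearizable* sets, a class containing the images of everywhere differentiable retractions. Every connected topological manifold, smoothable or not, is such an image.

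When the level sets have dimension four we obtain continuous coordinates, differentiable at a prescribed point. An example shows that on linearizable sets everywhere differentiable coordinates may then fail to exist. We do not know whether they can fail for a mapping defined on an open subset of $\mathbb R^{m+4}$.

The case $N=m$ is the inverse function theorem without continuity of the derivative [2, 18, 19]. For $N>m$, Halkin [10] obtained implicit functions and multiplier rules without $C^1$ data, but not coordinates. Elekes [8] described the level sets of differentiable functions of two variables with nonvanishing gradient. Clarke's theorem [4] requires a Lipschitz mapping with nondegenerate generalized Jacobian. Results in Banach spaces under other additional hypotheses are given in [7, 14]. That smooth retracts are submanifolds is classical; see Cartan [1].

The proofs combine Goursat's bisection argument, a Baire category argument of the kind used for local inversion, and the approximation theorem of Chapman and Ferry [3]. Lytchak and Nagano [16] used that theorem to prove topological regularity in metric geometry. Gluing in a bounded number of stages follows Sullivan [21] and Tukia and Väisälä [22]. The passage from continuous to differentiable coordinates rests on a simple observation: a modification which is of second order at the boundary of an open set preserves differentiability outside that set. The four-dimensional example uses a theorem of Donaldson and Sullivan [5].

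Section 2 introduces linearizable sets. Section 3 constructs topological charts, and Section 4 approximates them by differentiable ones. The main theorem is proved in Section 5. Section 6 treats retracts and the example, and Section 7 returns to (P).

## 2. Linearizable Constraints

Euclidean spaces carry the maximum norm, and $Q(p,r)$ is the open cube of center $p$ and radius $r$. *Differentiable* means Fréchet differentiable at every point. Manifolds are separable, metrizable and without boundary. The tangent cone is

$$T_vS=\{w:\ \liminf_{t\downarrow0}t^{-1}d(v+tw,S)=0\}.$$

DEFINITION 2.1. A set $S\subset\mathbb R^N$ is *linearizable* if each of its points has an open neighborhood $U$ and a continuous map $\pi:U\to S$, equal to the identity on $S\cap U$, with the following property. For each $v\in S\cap U$ there are a linear subspace $T_v$ and a constant $C_v$ such that

$$d(z-v,T_v)=o(|z-v|)\quad\text{as }z\to v\text{ in }S,\tag{2.1}$$

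$$|\pi(z)-z|\le C_v\,d(z-v,T_v)+o(|z-v|)\quad\text{as }z\to v\text{ in }\mathbb R^N.\tag{2.2}$$

No uniformity in $v$ is required. The definition implies that $T_v=T_vS$ and that $S$ is locally compact.

EXAMPLE 2.2. Let $U$ be open and let $\pi:U\to U$ be differentiable, with $\pi\circ\pi=\pi$. For $v\in S=\pi(U)$, the operator $\pi'(v)$ is a projection, and

$$\pi(z)-z=(\pi'(v)-I)(z-v)+o(|z-v|).$$

Hence $S$ is linearizable, with $T_v$ the range of $\pi'(v)$. In particular, open sets are linearizable.

DEFINITION 2.3. Let $S$ be linearizable. A map $G:S\to\mathbb R^m$ is *differentiable* if for each $v\in S$ there is a linear map $A$ with $G(z)=G(v)+A(z-v)+o(|z-v|)$ as $z\to v$ in $S$. We put $G'(v)=A|_{T_vS}$. We call $G$ *regular* if, moreover, $G'(v)$ has a linear right inverse whose norm is locally bounded in $v$.

A *chart* for $G$ is a homeomorphism $h$ of an open subset of some $\mathbb R^k\times\mathbb R^m$ onto an open subset of $S$ such that $G(h(x,y))=y$. It is a *differentiable chart* if it is differentiable, with injective derivative, at every point.

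The inverse of a differentiable chart is automatically differentiable. We allow $m=0$, and then speak of charts of $S$.

EXAMPLE 2.4. Surjectivity of $G'$ does not suffice for the existence of charts. Let $G(x,y)=y(y^2-x^4)/(y^2+x^4)$ and $G(0,0)=0$. Since $|G-y|\le x^2$, the function is differentiable, with gradient $(0,1)$ on $x=0$. Elsewhere $G=x^2\psi(y/x^2)$, where $\psi$ has only simple zeros, so the gradient never vanishes. Yet $G^{-1}(0)$ consists of three curves through the origin.

LEMMA 2.5. *Let $G$ be regular on a linearizable set $S$, and let $u\in S$. On a neighborhood of $(u,G(u))$ in $S\times\mathbb R^m$ there is a continuous map $R$ into $S$ such that, for some constant $C$,*

$$G(R(z,y))=y,\qquad |R(z,y)-z|\le C|y-G(z)|.$$

*Proof.* After localizing and multiplying $G$ by a constant, we may assume that one map $\pi$ serves all of $S$ and that each $G'(v)$ has a right inverse of norm at most 1. Write $S(z,r)=S\cap\overline Q(z,r)$. We consider only pairs $(z,r)$ with $z\in S$ and $S(z,10r)$ compact. If $(z,r)$ is such a pair and $z'\in S(z,4r)$, then so is $(z',r/2)$.

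A *family* over a polyhedron $\Delta$ is a pair of continuous maps $\gamma:\Delta\to S$, $w:\Delta\to\mathbb R^m$. A *lift* is a continuous map $H:\Delta\times[0,1]\to S$ with $H(\cdot,0)=\gamma$. Its *error* at $(a,t)$ is

$$\max\{|H(a,t)-\gamma(a)|-t|w(a)|,\ |G(H(a,t))-G(\gamma(a))-tw(a)|\}.$$

For compact $\Delta$, the *defect* of the family is the infimum, over all lifts, of the maximal error. It is at most $\max|w|$.

A lift over the boundary of a $j$-simplex $\sigma$ can be extended as follows. Together with $\gamma$, it defines a map $h$ on the $j$-dimensional polyhedron $\Sigma=(\sigma\times\{0\})\cup(\partial\sigma\times[0,1])$. Central projection from a point high above the barycenter gives a retraction $(a,t)\mapsto(a',t')$ of $\sigma\times[0,1]$ onto $\Sigma$, with $t'\le t$ and with $a'$ as close to $a$ as we wish. Given a lift $\widetilde H$ of the family $(h,w)$ over $\Sigma$, put

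$$H(a,t)=\widetilde H((a',t'),t-t').\tag{2.3}$$

Up to an arbitrarily small term, the error of $H$ at $(a,t)$ is at most the error of $h$ at $(a',t')$ plus the maximal error of $\widetilde H$.

Let $\omega_j(z,r)$ be the supremum of the defects of compact families of dimension at most $j$ with $\gamma$ valued in $S(z,2r)$ and $|w|\le r$. Define $\omega_j^*(z,r)$ in the same way, with $S(z,4r)$ and $|w|\le r/2$. Lifting $w/2$ twice in succession gives

$$\omega_j(z,r)\le2\omega_j^*(z,r).\tag{2.4}$$

Indeed, the first lift can be taken with error at most $r$, so it ends in $S(z,4r)$.

We prove by induction that $\omega_j=\omega_j^*=0$. Suppose that $j=0$ or $\omega^*_{j-1}=0$, and take a family occurring in $\omega_j^*(z,r)$. Subdivide until $\gamma$ varies by at most $r/4$ on each simplex. Lift over the $(j-1)$-skeleton with an arbitrarily small error, at most $r/4$. For each $j$-simplex, the map $h$ then takes its values in $S(z',r)$ for some $z'\in S(z,4r)$. Thus (2.3) yields

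$$\omega_j^*(z,r)\le\sup\{\omega_j(z',r/2):z'\in S(z,4r)\}.\tag{2.5}$$

Suppose that $\omega_j(z,r)>\varepsilon r$ for some $\varepsilon>0$. By (2.4) and (2.5), there are points $z_i$ with $\omega_j(z_i,r_i)>\varepsilon r_i$ and $|z_{i+1}-z_i|\le4r_i$, where $r_i=2^{-i}r$. They converge to some $v\in S$, and $|z_i-v|\le8r_i$. Let $B$ be a right inverse of $G'(v)$ of norm at most 1. For every family occurring in $\omega_j(z_i,r_i)$, consider the lift

$$H(a,t)=\pi(\gamma(a)+tBw(a)).$$

By (2.1), (2.2) and differentiability at $v$, its error is $o(r_i)$, uniformly in the family. This is a contradiction. So $\omega_j=0$, and $\omega_j^*=0$ by (2.5).

Now fix a small $r$ and triangulate the open subset of $\mathbb R^N\times\mathbb R^m$ on which $|\pi(z)-u|<r/2$ and $0<|y-G(\pi(z))|<r/2$. Over it take the family $\gamma=\pi(z)$, $w=y-G(\pi(z))$. By (2.3) and induction on skeleta, this family has a lift with error everywhere strictly less than $|w|/2$.

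Take the endpoint of the lift for $z\in S$, and put $R_1(z,G(z))=z$. We get a continuous map $R_1$ with

$$|R_1(z,y)-z|\le\tfrac32|y-G(z)|,\qquad |G(R_1(z,y))-y|\le\tfrac12|y-G(z)|.$$

For $|z-u|<r/4$ and $|y-G(z)|<r/12$, the iterates of $R_1(\cdot,y)$ converge uniformly to the required map. □

COROLLARY 2.6. *The graph $E$ of a regular map $G$ is linearizable by means of maps $\Pi$ which preserve the coordinate $y\in\mathbb R^m$. Its tangent spaces are the graphs of the operators $G'(v)$.*

*Proof.* Property (2.1) is immediate. Put $\Pi(z,y)=(R(\pi(z),y),y)$. Let $r$ be the norm of $(z-v,y-G(v))$, and let $d$ be its distance to the graph of $G'(v)$. Both $|\pi(z)-z|$ and $|G(\pi(z))-y|$ are $O(d)+o(r)$. Lemma 2.5 now gives (2.2). □

## 3. Construction of Topological Charts

Write $p=(x,y)\in\mathbb R^n=\mathbb R^k\times\mathbb R^m$. A map between subsets of $\mathbb R^n$ is *fibered* if it preserves $y$. A *box* is the product of an open cube of $\mathbb R^k$ and an open subset of $\mathbb R^m$. We recall four results.

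THEOREM 3.1. (a) *For each $k$ and $\eta>0$ there is $\delta>0$ with the following property. Let $V$ be a $k$-manifold and let $\xi:V\to Q(0,4)\subset\mathbb R^k$ be proper. Suppose that $g:\overline Q(0,3)\to V$ is continuous, with $|\xi g-\mathrm{id}|\le\delta$. Suppose also that the inclusion of $\xi^{-1}(\overline Q(0,3))$ is joined to $g\xi$ by a homotopy $H_t$ in $V$ with $|\xi H_t-\xi|\le\delta$. Then there is an embedding $e:\overline Q(0,1)\to V$ with $|\xi e-\mathrm{id}|\le\eta$.*

(b) *Let $E$ be a metric space covered by charts for a map $P:E\to\mathbb R^m$. Each compact subset of a fiber $P^{-1}(y_0)$ has a neighborhood $F$ in that fiber such that, for some neighborhood $V$ of $y_0$, there is an embedding $\sigma:F\times V\to E$ with $P\sigma(z,y)=y$ and $\sigma(z,y_0)=z$.*

(c) *Let $C$ be a compact subset of the interior of a closed cube $U\subset\mathbb R^k$. Let $D_1,\dots,D_l$ be closed sets with neighborhoods $D_1',\dots,D_l'$, and let $\eta>0$. The embeddings $\varphi:U\to\mathbb R^k$ sufficiently close to the inclusion admit a deformation $\Psi_t\varphi$, continuous in $(t,\varphi)$, through embeddings $\eta$-close to the inclusion, such that:*

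- $\Psi_0\varphi=\varphi$, *and* $\Psi_1\varphi=\mathrm{id}$ *on* $C$;
- $\Psi_t\varphi=\varphi$ *on* $\partial U$, *and* $\Psi_t\mathrm{id}=\mathrm{id}$;
- $\Psi_t\varphi=\mathrm{id}$ *on* $U\cap D_j$ *whenever* $\varphi=\mathrm{id}$ *on* $U\cap D_j'$.

(d) *Let $C$ be a compact subset of an open set $O\subset\mathbb R^k$, and let $\eta>0$. For every locally bi-Lipschitz embedding $\varphi:O\to\mathbb R^k$ sufficiently close to the inclusion, there is a bi-Lipschitz homeomorphism $c$, with compact support in $O$, such that $|c-\mathrm{id}|\le\eta$ and $\varphi c=\mathrm{id}$ on $C$.*

Part (a) is the local form of the α-approximation theorem. See [3] for $k\ge5$, [9] for $k=4$, and [11, 12], together with the Poincaré conjecture proved by Perelman, for $k=2,3$; the cases $k\le1$ are elementary. That theorem is usually stated for a whole manifold, but it is proved one handle at a time, with control needed only near the handle, and this gives the form above. Part (b) is in [20, §6], part (c) is [6, Theorem 5.1], and part (d) is due to Sullivan [21] (see [22, §3]).

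LEMMA 3.2. *Given $k$ and $b,\lambda,\eta>0$, there is $\delta>0$ such that the following holds for every $m$. Let $C\subset\overline Q(0,b)\times\mathbb R^m$ be compact, and let $O$ be an open set containing $\overline Q(x,\lambda)\times\{y\}$ for all $(x,y)\in C$. Let $\varphi:O\to\mathbb R^n$ be a fibered embedding with $|\varphi-\mathrm{id}|\le\delta$. Then there is a finite composition $c$ of fibered homeomorphisms, each with compact support in a box contained in $O$, such that:*

(i) *$|c-\mathrm{id}|\le\eta$, and $\varphi c=\mathrm{id}$ on $C$;*

(ii) *$\varphi c$ fixes $(x,y)\in O$ if $\varphi=\mathrm{id}$ on $O\cap(\overline Q(x,\lambda)\times\{y\})$;*

(iii) *$c(\cdot,y)$ is the identity if $\varphi(\cdot,y)$ is the inclusion.*

*If $m=0$ and $\varphi$ is locally bi-Lipschitz, then* (i) *can be achieved by a bi-Lipschitz homeomorphism $c$ with compact support in $O$.*

*Proof.* Put $\mu=\lambda/6$ and cover $\overline Q(0,b+\lambda)$ by cubes $\overline Q(x_i,\mu)$, $1\le i\le l$. Let $Y_i$ be the compact set of those $y$ for which $\overline Q(x_i,\mu)\times\{y\}$ meets $C$. Choose an open set $V_i\supset Y_i$, empty if $Y_i$ is empty, with $\overline Q(x_i,4\mu)\times V_i\subset O$. Choose a continuous $t_i:\mathbb R^m\to[0,1]$, equal to 1 on $Y_i$, with compact support in $V_i$. Fix $2\mu=\mu_0>\dots>\mu_l=\mu$.

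Let $\Psi^i$ be given by Theorem 3.1(c) for $U_i=\overline Q(x_i,3\mu)$, the compact set $\overline Q(x_i,2\mu)$, and the pairs $\overline Q(x_j,\mu_i)\subset\overline Q(x_j,\mu_{i-1})$, $1\le j\le l$. Start with $\varphi_0=\varphi$. Obtain $\varphi_i$ by replacing $\varphi_{i-1}(\cdot,y)$ on $U_i$ by $\Psi^i_{t_i(y)}\varphi_{i-1}(\cdot,y)$, for $y\in V_i$. Choosing the tolerances backwards from $i=l$ gives $\delta\le\eta/2$, independent of $C$, $O$ and $m$, for which all steps are defined and $|\varphi_l-\mathrm{id}|\le\eta/2$.

Two embeddings of $U_i$ which agree on $\partial U_i$ have the same image. Hence $c_i=\varphi_{i-1}^{-1}\varphi_i$ is a homeomorphism supported in $U_i\times\operatorname{supp}t_i$. Put $c=c_1\cdots c_l$, so that $\varphi c=\varphi_l$.

Step $i$ produces the identity on $\overline Q(x_i,2\mu)\times Y_i$. Moreover, in each fiber, a map which was the identity on the part of $\overline Q(x_j,\mu_{i-1})$ in its domain remains so on $\overline Q(x_j,\mu_i)$. Nothing changes for $|x|>b+\lambda$. This proves (i) and (ii), and (iii) follows from $\Psi^i_t\mathrm{id}=\mathrm{id}$.

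For the last assertion, enlarge $C$ to the union of the cubes of a fixed grid of mesh $\lambda/3$ which meet it. Replace $O$ by the open $\lambda/3$-neighborhood of this union. Only finitely many pairs arise, so Theorem 3.1(d) applies uniformly. □

We formulate the following condition, in which $\varepsilon\le10^{-3}$.

(C$_\varepsilon$) $E$ is a separable metric space, $M\subset\mathbb R^n$ is open, and $\rho:\mathbb R^n\to[0,\infty)$ is 1-Lipschitz. The map $f=(\xi,P):E\to\mathbb R^k\times\mathbb R^m$ is continuous, and proper over $M$. Each $z$ with $\rho(f(z))>0$ lies in a chart for $P$, of any dimension. There are a continuous map $g:M\to E$ and a homotopy $H_t:f^{-1}(M)\to E$ from the inclusion to $gf$ such that

$$Pg(x,y)=y,\quad PH_t=P,\quad |fg-\mathrm{id}|\le\varepsilon\rho,\quad |fH_t-f|\le\varepsilon\,\rho\circ f.$$

Put $M_1=\{p:\rho(p)>0,\ \overline Q(p,\rho(p))\subset M\}$. An *$\eta$-section* is a continuous injection $h$ of a subset of $M$ into $E$ with $Ph(x,y)=y$ and $|fh-\mathrm{id}|\le\eta\rho$.

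LEMMA 3.3. *Assume* (C$_\varepsilon$)*. Let $p_0=(x_0,y_0)\in M_1$ and $r=\rho(p_0)/100$.*

(a) *The fibers of $P$ have dimension $k$ at all points of $f^{-1}(Q(p_0,20r))$.*

(b) *If $p=(x,y)\in Q(p_0,5r)$, then the image of every $10^{-3}$-section $h$ on $\overline Q(x,\rho(p)/200)\times\{y\}$ contains $f^{-1}(p)$.*

*Proof.* (a) Fix $y\in Q(y_0,20r)$. Let $F_s$ and $\overline F_s$ be the preimages under $f$ of $Q(x_0,sr)\times\{y\}$ and of its closure. By means of $H$, the inclusion of pairs

$$(F_{35},F_{35}\setminus\overline F_{30})\to(F_{40},F_{40}\setminus\overline F_{20})$$

factors up to homotopy through $(Q(x_0,35r),Q(x_0,35r)\setminus\overline Q(x_0,30r))$. So it induces zero in homology outside degree $k$. The set $\overline F_{30}$ is compact, and the mod 2 fundamental class of any component of $F_{35}$ which meets $\overline F_{20}$ has nonzero image. Such a component therefore has dimension $k$.

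(b) Let $f(z)=p$ and put $p'=fh(p)$. Join $z$ to $h(p)$ within the fiber by following $H$ to $g(p)$, then $g$ along $[p,p']$, then $H$ backwards. The $f$-image of this path stays within $3\rho(p)/1000$ of $p$. Hence the path misses the image under $h$ of the boundary of the cube. By (a) and invariance of domain, the image of the open cube is open and closed in the rest of the fiber. So it contains $z$. □

LEMMA 3.4. *There is $\eta_0=\eta_0(n)>0$ with the following property. Assume* (C$_\varepsilon$)*. Suppose that for each $p_0=(x_0,y_0)\in M_1$, with $r=\rho(p_0)/100$, every point of $\overline Q(y_0,r)$ has a neighborhood $V$ such that there is an $\eta_0$-section on $Q(x_0,5r)\times V$. Then there is a $10^{-3}$-section $h$ on an open set $W$, with $M_1\subset W\subset\{\rho>0\}$, whose image contains $f^{-1}(M_1)$.*

*If $m=0$, $E$ is open in $\mathbb R^k$, and the given sections are locally bi-Lipschitz, then $h$ can be taken locally bi-Lipschitz.*

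*Proof.* Choose a maximal family of points $p_i=(x_i,y_i)\in M_1$ for which the cubes $Q(p_i,r_i/4)$, $r_i=\rho(p_i)/100$, are disjoint. The cubes $Q(p_i,r_i)$ cover $M_1$. On $Q(p_i,5r_i)$ we have $95r_i\le\rho\le105r_i$. Comparing volumes, we see that these larger cubes are locally finite in $\{\rho>0\}$, and that the number of them meeting a given one is bounded in terms of $n$.

Refine the given cover of each $\overline Q(y_i,r_i)$ by $m+1$ finite families of disjoint open subsets of $Q(y_i,2r_i)$. We obtain $\eta_0$-sections $h_a$ on boxes $B_a=Q(x_a,5r_a)\times V_a$, and compact sets $Y_a\subset V_a$, such that the sets $Q(x_a,r_a)\times Y_a$ cover $M_1$. The indices $a$ can be given colors $1,\dots,\nu$, with $\nu=\nu(n)$, so that boxes of the same color are disjoint.

Choose open sets $V_a=V_a^0\Supset\dots\Supset V_a^\nu\supset Y_a$, and put

$$W_a^j=Q\big(x_a,(\tfrac52-\tfrac j{2\nu})r_a\big)\times V_a^j.$$

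Let $W^j$ be the union of the $W_a^j$ of color at most $j$. Starting from $W^0=\emptyset$, we construct an $\eta_j$-section on $W^j$. Here $\eta_\nu=10^{-3}$, and the numbers $\eta_j\le\eta_{j+1}/2$ are fixed backwards by a requirement stated below.

Suppose that $h$ is given on $W^j$. Let $A$ be the union of the $W_b^{j+1}$ of color at most $j$. For $a$ of color $j+1$ put

$$O_a=W^j\cap(Q(x_a,4r_a)\times V_a),\qquad C_a=\overline A\cap\big(\overline Q(x_a,3r_a)\times\overline{V_a^{j+1}}\big).$$

If $(x,y)\in C_a$, then $\overline Q(x,r_a/(4\nu))\times\{y\}\subset O_a$. By Lemma 3.3, $\varphi=h_a^{-1}h$ is a well-defined fibered embedding on $O_a$, and $|\varphi-\mathrm{id}|\le210\eta_jr_a$. We require $210\eta_j\le\delta$, where $\delta$ is given by Lemma 3.2 for $b=3$, $\lambda=1/(4\nu)$ and $\eta=40\eta_{j+1}$.

After scaling by $r_a$, that lemma gives $c_a$, supported in $O_a$, with $hc_a=h_a$ on $C_a$. The $c_a$ have disjoint, locally finite supports, so they combine to a homeomorphism $c$ of $W^j$. On $O_a$,

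$$|fhc-\mathrm{id}|\le(105\eta_j+40\eta_{j+1})r_a\le\eta_{j+1}\rho.$$

Define the new map to be $hc$ on $A$, and $h_a$ on each $W_a^{j+1}$ of color $j+1$. The definitions agree on overlaps. To check injectivity, suppose that $p\in W_a^{j+1}$ and $p'$ have the same image. They have the same $y$, and $|p-p'|\le(\rho(p)+\rho(p'))/1000<r_a/2$. Hence $p'\in W_a^{j+1}\cup C_a$. The new map equals $h_a$ on this set, so $p=p'$.

Take $W=W^\nu$. The assertion on the image follows from Lemma 3.3(b). In the bi-Lipschitz case use the last assertion of Lemma 3.2. □

PROPOSITION 3.5. *There is $\varepsilon_0=\varepsilon_0(n)>0$ such that* (C$_{\varepsilon_0}$) *implies the first conclusion of Lemma 3.4.*

*Proof.* Let $p_0$ and $r$ be as in that lemma, and let $y\in\overline Q(y_0,r)$. By Lemma 3.3(a), $V=f^{-1}(Q(x_0,20r)\times\{y\})$ is a $k$-manifold. With $x_0$ as origin and $5r$ as unit of length, the maps $\xi$, $g$, $H$ satisfy the hypotheses of Theorem 3.1(a) with $\delta=30\varepsilon_0$. For small $\varepsilon_0$ we get an embedding $e:\overline Q(x_0,5r)\to V$ with $|\xi e-\mathrm{id}|\le5\eta_0r$.

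Take $\sigma$ from Theorem 3.1(b) for the image of $e$. By compactness, $(x,y')\mapsto\sigma(e(x),y')$ is an $\eta_0$-section for $y'$ near $y$. So Lemma 3.4 applies. □

## 4. An Approximation Property of Charts

A map is *finely approximated* by maps of some class if it can be approximated within any positive continuous function on its domain. Composition of homeomorphisms is continuous for this notion. We recall two facts from smoothing theory.

THEOREM 4.1. *Let $k\neq4$.*

(a) *Every open embedding $\mathbb R^k\to\mathbb R^k$ is finely approximated by $C^\infty$ diffeomorphisms onto the same image.*

(b) *A smooth submersion onto $\mathbb R^m$ which is a topological fiber bundle with a $k$-manifold as fiber is a smooth bundle, and hence is smoothly trivial.*

For (a) see [17] if $k\le3$ and [13, Essays I and IV] if $k\ge5$. Part (b) is the bundle theorem of [13, Essay II, §1].

By a *D-map* we mean a fibered open embedding which is differentiable, with invertible derivative, at every point. Compositions and inverses of D-maps are D-maps. Throughout this section $k\ne4$.

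LEMMA 4.2. *A fibered homeomorphism $g$ with compact support in a box is a uniform limit of D-homeomorphisms with compact support in that box.*

*Proof.* Write $g(x,y)=(g_y(x),y)$. We may assume that the box is $Q(0,2)\times V$ and that the support lies in $Q\times Y$, where $Q=Q(0,b)$, $b<2$, and $Y\subset V$ is compact.

For a homeomorphism $a$ of $\mathbb R^k$ supported in $\overline Q$, consider the Alexander isotopy $A_sa(x)=s\,a(x/s)$, $0<s\le1$, with $A_0a=\mathrm{id}$. It is supported in $\overline Q$, and

$$\sup|A_sa-\mathrm{id}|\le s\sup|a-\mathrm{id}|.\tag{4.1}$$

If a family $a_y$ defines a D-map and $s(y)\in[0,1]$ is smooth, then $A_{s(y)}a_y$ also defines a D-map. This is clear where $s>0$. If $s(y_0)=0$, then $s(y)=O(|y-y_0|^2)$, and (4.1) shows that the derivative at each point $(x,y_0)$ is the identity.

We first approximate $g$ over a cube $I^m$ containing $Y$ in its interior, by D-maps supported in $\overline Q$ in each fiber. We use induction on $m$. For $m=0$, Theorem 4.1(a) approximates $g|_Q$ by a diffeomorphism of $Q$ within $\min\{\varepsilon,d(x,\partial Q)^2\}$. Its extension by the identity is a D-map.

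For $m>0$ write $y=(y',t)$. Choose a partition $(t_i)$ of $I$ so fine that $g_{(y',t)}$ varies by at most $\varepsilon$ on each subinterval, uniformly in $x$ and $y'$. By induction there are D-maps $g^i_{y'}$ within $\varepsilon$ of $g_{(y',t_i)}$. On $[t_{i-1},t_i]$ put

$$\widetilde g_{(y',t)}=A_{s_i(t)}\big(g^i_{y'}(g^{i-1}_{y'})^{-1}\big)\circ g^{i-1}_{y'},$$

where $s_i$ is smooth, takes values in $[0,1]$, and equals 0 near $t_{i-1}$ and 1 near $t_i$. This defines a D-map over the interior of $I^m$. By (4.1) it lies within $5\varepsilon$ of $g$.

Finally, replace $\widetilde g_y$ by $A_{\chi(y)}\widetilde g_y$, where $\chi$ is a smooth cutoff, equal to 1 on $Y$, with compact support in $V\cap\operatorname{int}I^m$. Since $g_y=\mathrm{id}$ off $Y$, the estimate persists. □

LEMMA 4.3. *Every fibered open embedding $h:\mathbb R^n\to\mathbb R^n$ is finely approximated by D-maps with the same image.*

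*Proof.* All homeomorphisms and isotopies below are fibered, and isotopies start at the identity.

*Step 1.* The end of an isotopy with compact support $C_0$ in an open set $O$ is a uniform limit of D-homeomorphisms with compact support in $O$.

By subdividing time, it suffices to treat a homeomorphism $\varphi$ supported in $C_0$ and close to the identity. Apply Lemma 3.2 with a small $\lambda$ and with $C$ the closed $\lambda$-neighborhood of $C_0$. By (i) and (ii), $\varphi=c^{-1}$. Lemma 4.2 applies to each factor of $c^{-1}$.

*Step 2.* Let $g_t$ be an isotopy of $\mathbb R^n$, let $C$ be compact, and let $O$ be an open set containing $\bigcup_tg_t(C)$. Then some isotopy $b_t$ with compact support in $O$ agrees with $g_t$ on $C$.

Choose a fine partition $(t_i)$ of $[0,1]$. Apply Lemma 3.2, with $(y,t)$ as parameter, to $g_{t_i}g_t^{-1}$, taken constant in $t$ outside $[t_i,t_{i+1}]$. Use the compact set $g_{t_i}(C)\times[t_i,t_{i+1}]$ and the open set $O\times\mathbb R$. We obtain $c_t$ with $c_tg_{t_i}=g_t$ on $C$, and $c_{t_i}=\mathrm{id}$ by (iii). Put $b_t=c_tb_{t_i}$.

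*Step 3.* By Theorem 4.1, there is a fibered diffeomorphism $\sigma$ of $\mathbb R^n$ onto $h(\mathbb R^n)$ such that $g=\sigma^{-1}h$ moves the points of the fiber $y=0$ by at most 1. Contracting the parameter $y$ to 0 and using the Alexander isotopy, we see that $g$ is the end of an isotopy $g_t$. It suffices to approximate $g$ finely by D-homeomorphisms.

Let $C_j=\partial Q(0,R_j)\subset\mathbb R^n$. If $R_j$ increases fast enough, the sets $\bigcup_tg_t(C_j)$ have disjoint, locally finite open neighborhoods. Apply Step 2 in each of them, and combine the results into one isotopy $b_t$.

The isotopy $b_t^{-1}g_t$ fixes every $C_j$ pointwise. It therefore splits into isotopies supported in the central cube and in the shells between consecutive $C_j$. Group these regions by parity. Then $g$ is a composition of three homeomorphisms, each made up of ends of isotopies with compact supports in disjoint, locally finite open sets. By Step 1, each of the three is finely approximated by D-homeomorphisms. Hence so is $g$. □

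PROPOSITION 4.4. *Let $h$ be a chart for $G$, defined on $O\subset\mathbb R^k\times\mathbb R^m$, with $k\ne4$. Suppose that each point of $h(O)$ lies in a differentiable chart. Then $h$ is finely approximated by differentiable charts which are defined on $O$ and take values in $h(O)$.*

*Proof.* Take a locally finite cover of $O$ by open cubes $B_i\Subset O$ such that $h(\overline B_i)$ lies in the image of a differentiable chart $\chi_i$. Let $\varepsilon$ be a positive continuous function, so small that every map into $h(O)$ within $\varepsilon$ of $h$ has the same property.

Put $h_0=h$. A cube is diffeomorphic to $\mathbb R^n$ coordinate by coordinate, so Lemma 4.3 applies to $\chi_i^{-1}h_{i-1}|_{B_i}$. We obtain a chart $h_i$, with the same image as $h_{i-1}$, which is a differentiable chart on $B_i$ and satisfies

$$|h_i(p)-h_{i-1}(p)|\le\min\{2^{-i}\varepsilon(p),\ d(p,\mathbb R^n\setminus B_i)^2\}.$$

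If $h_{i-1}$ is differentiable at a point outside $B_i$, this estimate shows that $h_i$ is differentiable there, with the same derivative. Thus $h_i$ has an injective derivative at every point of $B_1\cup\dots\cup B_i$. The sequence is locally eventually constant. Its limit is injective, hence open by invariance of domain, and is the required chart. □

## 5. Existence of Differentiable Charts

We can now prove the main result.

THEOREM 5.1. *Let $S\subset\mathbb R^N$ be linearizable, let $G:S\to\mathbb R^m$ be regular, and let $u\in S$. Put $k=\dim T_uS-m$.*

(a) *The point $u$ lies in a chart $h$ for $G$, defined on an open subset of $\mathbb R^k\times\mathbb R^m$, which is differentiable with injective derivative at $h^{-1}(u)$.*

(b) *If $k\neq4$, then $u$ lies in a differentiable chart for $G$.*

*Proof.* By Corollary 2.6, we may replace $S$ by the graph $E$, and $G$ by the projection $P$ on the coordinate $y$. After localizing, $E$ is closed in an open set $U$, and one retraction $\Pi:U\to E$, preserving $y$, satisfies (2.2) at all points of $E$.

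*Claim.* Let $K\ne\emptyset$ be closed in $E$, and suppose that each point of $E\setminus K$ lies in a chart. Then some $u_0\in K$ lies in a chart $h$, of dimension $\dim T_{u_0}E$, which is differentiable with injective derivative at every point of $h^{-1}(K)$.

The claim implies the theorem. It shows first that the closed set of points lying in no chart is empty. Applied to $K=\{u\}$, it then gives (a). In particular $\dim T_vE$ is locally constant, so for (b) we may assume that it is constant.

Let $K$ be the set of points lying in no differentiable chart, and suppose that $K\ne\emptyset$. Take $h$ from the claim. By Proposition 4.4, we can replace $h$ off $h^{-1}(K)$ by a differentiable chart, with values in the image of $h$ and outside $K$, and with error at most $d(p,h^{-1}(K))^2$. The resulting map is injective, and its derivative on $h^{-1}(K)$ is unchanged. By invariance of domain it is a differentiable chart around $u_0\in K$, a contradiction.

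It remains to prove the claim. Fix $\varepsilon>0$ with $2\varepsilon\le\varepsilon_0(n)$ for all $n\le N+m$.

*Step 1: uniform estimates on a portion of $K$.* Let $v\in K$. Since $P(T_v)=\mathbb R^m$, we can split the coordinates as $z=(p,q)$, with $p=(x,y)\in\mathbb R^n$, so that $T_v$ is a graph $q=L_vp$. Write $v=(p_v,q_v)$. For a matrix $L$ put

$$D_v(z)=|q-q_v-L(p-p_v)|.$$

Choose a rational $\delta>0$ with $3C_v\delta<\varepsilon$, a rational matrix $L$ with $\|L-L_v\|<\delta/2$, and then a small rational $r>0$. By (2.1) and (2.2), $Q(v,r)\subset U$ and, for $z\in Q(v,r)$,

$$z\in E\ \Longrightarrow\ D_v(z)\le\delta|p-p_v|,\tag{5.1}$$

$$D_v(z)<2\delta|p-p_v|\ \Longrightarrow\ |\Pi(z)-z|\le\varepsilon|p-p_v|.\tag{5.2}$$

For a fixed splitting and fixed $L,\delta,r$, these conditions define a closed set of points $v\in K$. By Baire's theorem, one choice works on a compact set $K_0=K\cap\overline Q(u_0,s)$, where $u_0=(p_0,q_0)\in K$ and $0<s<r/2$.

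For each $v\in K_0$, the space $T_v$ is a graph $q=L_vp$ in this common splitting. Indeed, its projection to $\mathbb R^n$ is injective by (5.1). By (5.2) and (2.1), every vector $p$ lies within $\varepsilon|p|$ of the range of this projection, so the projection is onto.

Let $E_0=E\cap Q(u_0,s)$, and define $f:E_0\to\mathbb R^n$ by $f(p,q)=p$. Put $K'=\{p_v:v\in K_0\}$, $d(p)=d(p,K')$, and

$$\Gamma=\{z:D_v(z)\le\tfrac32\delta|p-p_v|\ \text{ for all }v\in K_0\}.$$

The set $\Gamma$ contains $E_0$ and is convex in $q$. On $\Gamma$ we have $|z-v|=O(|p-p_v|)$ for each $v\in K_0$. If $M$ is a small cube centered at $p_0$, then all $z\in\Gamma$ with $p\in\overline M$ satisfy

$$|z-u_0|\le s/2,\qquad|\Pi(z)-z|\le\varepsilon d(p),\qquad\Pi(z)\in E_0.\tag{5.3}$$

In particular $f$ is proper over $M$.

*Step 2: a graph tangent to $E$ along $K_0$.* By (5.1), the map $p_v\mapsto q_v-Lp_v$ is well defined and $\delta$-Lipschitz on $K'$. Extend it to a $\delta$-Lipschitz map $b$ on $\mathbb R^n$. Then $(p,Lp+b(p))\in\Gamma$, and $f\Pi(p,Lp+b(p))$ lies within $\varepsilon|p-p_0|$ of $p$. By Brouwer's theorem, after halving $M$ we have $M\subset f(E_0)$.

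Put $\beta=\min\{d^2,d/2\}$. Choose a locally finite partition of unity $(\lambda_i)$ on $M\setminus K'$, and points $(p_i,q_i)\in E_0$ with $|p-p_i|\le\beta(p)$ on $\operatorname{supp}\lambda_i$. Define

$$a(p)=\sum_i\lambda_i(p)\big(q_i+L(p-p_i)\big)\quad\text{on }M\setminus K',\qquad a(p_v)=q_v.$$

By (5.1) the graph of $a$ lies in $\Gamma$, so $a$ is continuous. By (2.1), for every $v\in K_0$,

$$q-q_v-L_v(p-p_v)=o(|p-p_v|)\quad\text{as }p\to p_v,\ (p,q)\in E_0.\tag{5.4}$$

Since $\beta\le d^2$, the same holds for $q=a(p)$.

*Step 3: the chart.* Put

$$g(p)=\Pi(p,a(p)),\qquad H_t(p,q)=\Pi\big(p,(1-t)q+ta(p)\big).$$

For $p\in M$, let $e(p)$ be the supremum of $|\Pi(z)-z|$ over the segments joining $(p,a(p))$ to the points of $f^{-1}(p)$. Put $e=0$ off $M$. By (5.3), $e\le\varepsilon d$. By (5.4) and (2.2), $e(p)=o(|p-p_v|)$ for each $v\in K_0$. Define

$$w=\max\{e/(2\varepsilon),\beta\},\qquad\rho(p)=\sup_{p'}\big(w(p')-|p-p'|\big).$$

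Then $\rho$ is 1-Lipschitz and $w\le\rho\le d/2$, so $\rho$ vanishes exactly on $K'$. A point $p'$ contributes a positive term to the supremum only if $|p'-p_v|\le2|p-p_v|$. Therefore

$$\rho(p)=o(|p-p_v|)\quad\text{for each }v\in K_0.\tag{5.5}$$

The data $E_0,M,\rho,f,g,H$ satisfy (C$_{2\varepsilon}$). Let $h$ be given by Proposition 3.5. It is defined at all points near $p_0$ outside $K'$. Extend it by $h(p_v)=v$. Since $|fh-\mathrm{id}|\le\rho/1000$, the extension is injective and continuous.

Every $z\in E$ near $u_0$ equals $h(p)$ for some $p$, and the same estimate shows that $p$ is near $p_0$. Thus $h$ maps a small closed cube homeomorphically onto a neighborhood of $u_0$ in $E$, and it restricts to a chart. Finally, (5.4) and (5.5) give

$$h(p)=v+\big(p-p_v,\ L_v(p-p_v)\big)+o(|p-p_v|)$$

at every point $p_v\in h^{-1}(K)$. This proves the claim. □

COROLLARY 5.2. *Let $G$ be a differentiable map from an open subset of $\mathbb R^N$ to $\mathbb R^m$ whose derivative has a locally bounded right inverse. Suppose that $N-m\ne4$. For each point $u$ there is a homeomorphism $h$ between open neighborhoods of $0$ and $u$ such that $h$ and $h^{-1}$ are everywhere differentiable, $h(0)=u$, $h'(0)=I$, and*

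$$G(h(w))=G(u)+G'(u)w.$$

*Proof.* Take a differentiable chart $\chi$ with $\chi(p_0)=u$, and put $h(w)=\chi(p_0+\chi'(p_0)^{-1}w)$. □

## 6. Differentiable Retracts and an Example

We now determine which manifolds occur as linearizable sets, and show that the restriction $k\ne4$ in Theorem 5.1(b) is necessary.

LEMMA 6.1. *Let $V\subset\mathbb R^n$ and $\Omega\subset\mathbb R^{2n+1}$ be open. Let $\iota:V\to\Omega$ and $\tau:\Omega\to V$ be continuous, with $\tau\iota=\mathrm{id}$. Then $\iota$ and $\tau$ are finely approximated by smooth maps $\tilde\iota:V\to\Omega$ and $\tilde\tau:\Omega\to V$ with $\tilde\tau\tilde\iota=\mathrm{id}$.*

*Proof.* Let $\varepsilon(z)<d(\tau(z),\mathbb R^n\setminus V)$ be the tolerance for $\tau$. The map $\iota$ is proper. By Whitney's embedding theorem, it is finely approximated by a smooth closed embedding $\tilde\iota$, and we may require $|\tau\tilde\iota(x)-x|<\varepsilon(\tilde\iota(x))$. Near each point of $\Omega$ there is then a smooth map, within $\varepsilon$ of $\tau$, which equals $\tilde\iota^{-1}$ on $\tilde\iota(V)$. Combine these maps by a partition of unity. □

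THEOREM 6.2. *The image of a differentiable retraction of an open subset of $\mathbb R^N$ is a topological manifold, and its components of dimension other than four are covered by differentiable charts. Conversely, every connected topological $n$-manifold $X$ is homeomorphic to the image of a differentiable retraction of an open subset of $\mathbb R^{2n+1}$.*

*Proof.* The first assertion follows from Example 2.2 and Theorem 5.1 with $m=0$.

For the converse, embed $X$ as a closed subset of $\mathbb R^{2n+1}$. It is a neighborhood retract, so there are an open set $\Omega$ and continuous maps $\iota_0:X\to\Omega$, $\tau_0:\Omega\to X$ with $\tau_0\iota_0=\mathrm{id}$. Since $\dim X=n$, there are open embeddings $\varphi_i:U_i'\to\mathbb R^n$, $1\le i\le n+1$, whose possibly disconnected domains cover $X$. Choose an open cover $(U_i)$ and closed neighborhoods $Z_i\subset U_i'$ of $\overline U_i$.

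For $j=1,\dots,n+1$, modify $\iota_{j-1}$ on $U_j$, and $\tau_{j-1}$ on $\Omega_j=\tau_{j-1}^{-1}(U_j)$, by Lemma 6.1 in the coordinates $\varphi_j$. Take the approximation so fine that the resulting maps $\iota_j,\tau_j$ are continuous on $X$ and $\Omega$. For each $i<j$, require also

$$|\iota_j(v)-\iota_{j-1}(v)|\le d\big(\varphi_i(v),\varphi_i(U_i'\setminus U_j)\big)^2\quad(v\in Z_i\cap U_j),$$

$$|\varphi_i\tau_j(z)-\varphi_i\tau_{j-1}(z)|\le d(z,\Omega\setminus\Omega_j)^2\quad(z\in\Omega_j\cap\tau_{j-1}^{-1}(Z_i)).$$

These are finitely many positive tolerances, imposed on relatively closed subsets of $U_j$ and $\Omega_j$, so they can be met.

Let $\iota,\tau$ be the final maps. Given $z\in\Omega$, let $i$ be the largest index with $\tau(z)\in U_i$. The steps after the $i$th do not change the value at $z$. After step $i$, the map $\varphi_i\tau_i$ is smooth near $z$, and $\iota_i\varphi_i^{-1}$ is smooth near $\varphi_i\tau(z)$. By the two estimates, the later steps preserve differentiability at these points. Hence the retraction $\iota\tau=(\iota\varphi_i^{-1})(\varphi_i\tau)$ is differentiable at $z$. □

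LEMMA 6.3. *Let $U\subset\mathbb R^n$ be open, and let $h:U\to\mathbb R^n$ be a differentiable embedding with everywhere invertible derivative. On each compact subset of $U$, the map $h$ is a uniform limit of bi-Lipschitz embeddings.*

*Proof.* Call a cube $Q(p,s)$ with $\overline Q(p,2s)\subset U$ *bad* if it admits no locally bi-Lipschitz embedding $\tilde h$ into $h(U)$ with $|h^{-1}\tilde h-\mathrm{id}|\le20\eta_0s$.

Let $C$ be a compact subset of an open set $M\subset U$, and let $s$ be small. Suppose that no cube $Q(p,s)$ with $\overline Q(p,20s)\subset M$ is bad. Apply Lemma 3.4 with $m=0$, $E=h(U)$, $f=h^{-1}$, $g=h$, the constant homotopy, and $\rho\equiv20s$. It gives a locally bi-Lipschitz embedding $\tilde h$ near $C$ with $|h^{-1}\tilde h-\mathrm{id}|\le s/50$. So it suffices to show that there are no bad cubes.

If $Q(p,s)$ is bad, the same argument shows that there are arbitrarily small bad cubes $Q(p',s')$ with $\overline Q(p',2s')\subset Q(p,2s)$. Iterating, we get bad cubes $Q(p_i,s_i)$, with $s_i\to0$, and a point $v\in U$ with $|p_i-v|\le2s_i$. The affine map $\tilde h(p)=h(v)+h'(v)(p-v)$ satisfies $|h^{-1}\tilde h-\mathrm{id}|=o(s_i)$ on these cubes. This is a contradiction. □

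THEOREM 6.4. *There is a differentiable retraction of $\mathbb R^9$ whose image $S$ is homeomorphic to $\mathbb R^4$ and contains a point lying in no differentiable chart of $S$.*

*Proof.* By Donaldson and Sullivan [5], there is an embedding $\theta$ of the open Euclidean unit ball $B\subset\mathbb R^4$ into $\mathbb R^4$ which, on some compact subset of $B$, is not a uniform limit of bi-Lipschitz embeddings.

Put $a_i=4^{-i}e_1$ and $s_i=4^{-i}/10$. The balls $B_i=a_i+s_iB$ are disjoint. Let $U$ be their union, and give $B_i$ the coordinates $\theta_i(x)=\theta((x-a_i)/s_i)$.

Let $\iota_0:\mathbb R^4\to\mathbb R^9$ be the standard inclusion and $\tau_0:\mathbb R^9\to\mathbb R^4$ the standard projection. Modify them on each $B_i$ and $\tau_0^{-1}(B_i)$ by Lemma 6.1, in the coordinates $\theta_i$. We obtain maps $\iota,\tau$ with $\tau\iota=\mathrm{id}$ and

$$|\iota(x)-\iota_0(x)|\le d(x,\mathbb R^4\setminus U)^2,\qquad|\tau(z)-\tau_0(z)|\le d(z,\mathbb R^9\setminus\tau_0^{-1}(U))^2.$$

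The retraction $\pi=\iota\tau$ is smooth on $\tau_0^{-1}(U)$. At every other point it is differentiable, with derivative $\iota_0\tau_0$. Its image is $S=\iota(\mathbb R^4)$, and $T_0S=\iota_0(\mathbb R^4)$.

Suppose that $\chi$ is a differentiable chart of $S$ with $\chi(0)=0$. The embedding $h=\tau\chi$ is differentiable at 0, with invertible derivative. After a linear change of variables, $h'(0)=I$. On $h^{-1}(B_i)$, the embedding $\theta_ih=(\theta_i\tau)\chi$ is differentiable. Its derivative is invertible, because $\chi=(\iota\theta_i^{-1})(\theta_ih)$.

The embeddings $x\mapsto\theta_ih(a_i+s_ix)$ are defined near any given compact subset of $B$ for large $i$. Since $h'(0)=I$, they converge to $\theta$ uniformly on that subset. By Lemma 6.3, $\theta$ is a uniform limit of bi-Lipschitz embeddings there. This contradicts the choice of $\theta$. □

*Remark 6.5.* (a) The projection $S\times\mathbb R^m\to\mathbb R^m$ shows that Theorem 5.1(b) fails for $k=4$ and every $m$. Its domain is not an open set, so the case $N-m=4$, $m\ge1$, of Corollary 5.2 remains open.

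(b) By Theorem 6.2, every topological manifold of dimension other than four has an atlas with everywhere differentiable transition maps. Since some of these manifolds are not smoothable, the charts in Theorem 5.1(b) cannot in general be of class $C^1$.

## 7. Application to Constrained Minimization

As in [15], let

$$\Phi^D(v;w)=\limsup_{t\downarrow0,\ w'\to w}t^{-1}\big(\Phi(v+tw')-\Phi(v)\big),$$

and call $v$ a critical point of $\Phi$ on $S$ if $\Phi^D(v;w)\ge0$ for all $w\in T_vS$. A differentiable chart removes the constraints from (P) locally and preserves these critical points. A merely topological chart need not preserve them.

COROLLARY 7.1. *Let $G$ be as in Corollary 5.2, with $N-m\ne4$, and let $S=G^{-1}(0)$. Each point of $S$ lies in a differentiable chart $\chi$ of $S$. For every locally Lipschitz $\Phi$, a point $v=\chi(x)$ is critical for $\Phi$ on $S$ if and only if $x$ is an unconstrained critical point of $\Phi\circ\chi$. If $\Phi$ is differentiable at $v$, both statements are equivalent to $\Phi'(v)=\lambda\circ G'(v)$ for some $\lambda\in(\mathbb R^m)^*$.*

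*Proof.* Restrict a differentiable chart for $G$ to $y=0$. The range of $\chi'(x)$ is $T_vS=\ker G'(v)$. Since $\Phi$ is locally Lipschitz, $(\Phi\circ\chi)^D(x;\xi)=\Phi^D(v;\chi'(x)\xi)$. Both assertions follow. □

COROLLARY 7.2. *Let $S\subset\mathbb R^N$ be linearizable and let $\Phi:\mathbb R^N\to\mathbb R$ be differentiable. Suppose that there is no Palais–Smale sequence at level $c$ in the sense of* [15]*, that is, no sequence $(u_j)\subset S$ with $\Phi(u_j)\to c$ and $\Phi^D(u_j;w)\ge-\varepsilon_j|w|$ on $T_{u_j}S$, where $\varepsilon_j\to0$. Then each $u\in S$ with $\Phi(u)=c$ lies in a chart in which $\Phi$ is the last coordinate. If $\dim T_uS\ne5$, the chart can be taken differentiable.*

*Proof.* The hypothesis bounds the norm of $\Phi'(v)|_{T_vS}$ away from zero for $v$ near $u$. Thus $\Phi|_S$ is regular near $u$, and Theorem 5.1 applies with $m=1$. □
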